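# Density of convex intersections across the Sobolev scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the density of smooth feasible functions in the set $\{|w|\le\alpha\}$ when the bound $\alpha$ is fixed and the Sobolev space $H^{s,p}(\Omega)$, $s>0$, $1<p<\infty$, varies. Here $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain and $\alpha$ is measurable and bounded away from zero. For each order $s$, the possible sets of exponents at which density fails are exactly the subsets of $(1,N/s]$ that are the union of an open set and a countable set. We also determine the possible joint patterns for all integer orders. In particular, density in $W^{m,p}$ and in $W^{1,mp}$ are equivalent for all but countably many $p$. When all real orders are admitted, the product $sp$ decides density outside an exceptional set of products. This set may be uncountable, but it is a countable union of sets with logarithmic covering numbers, and the power of the logarithm is optimal. Applications concern Galerkin methods and rational approximation in the mean.

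## 1. Introduction

Pointwise bounds are among the most common constraints in variational problems. Regularization and discretization replace a feasible set $K\subset X$ by its intersection with a subspace $Y$ of more regular functions. Hintermüller, Rautenberg & Rösel [1] showed that the consistency of many such methods is governed by the closure property

$$\overline{K\cap Y}^{\,X}=K. \tag{1.1}$$

As in their work, we take for $X$ a Sobolev space on a bounded Lipschitz domain $\Omega\subset\mathbb R^N$, for $Y$ the functions that are smooth up to the boundary, and for $K$ the set of $w\in X$ with $|w|\le\alpha$ almost everywhere (a.e.). The obstacle $\alpha$ is measurable and bounded away from zero, and $1<p<\infty$ throughout.

In first-order spaces, (1.1) is known for obstacles in $C(\bar\Omega)$ [1,2] and for certain continuous bounds that are allowed to vanish [3]; see also [4]. Besides sufficient conditions for discontinuous obstacles, [1, §4a] contains two general facts. Every obstacle satisfies (1.1) in $W^{1,p}$ if $p>N$, while for $N\ge2$ a single obstacle violates it for all $p\le N$. This suggests a question which, to our knowledge, has not been raised: *for a fixed obstacle, what can the set of spaces in which (1.1) fails look like?* No monotonicity is available, since raising $p$ strengthens the norm but also removes functions from $K$.

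In §2, we relate the question to Galerkin methods and introduce a total order on the spaces $H^{s,p}$. A capacitary criterion for (1.1) in a single space is proved in §3.

In §4, we answer the question for any countable family of orders $s$, and hence for all the spaces $W^{m,p}$ at once. The failure sets are precisely the countable unions of order intervals in the region $sp\le N$, and each of them is produced by a lower semicontinuous obstacle with values in $\{1,2\}$. For example, if $N\ge2$, density in $W^{1,p}$ can fail exactly at the rational $p\in(1,N]$. It can never fail exactly at the irrational ones, or exactly on a Cantor set.

In §5, all real orders are admitted, and this description ceases to be true. The product $sp$ still decides (1.1) outside a countable union of sets, each of which can be covered by $k+1$ intervals of length $2^{-k}$ for every $k$. Conversely, every compact subset of $(0,N)$ requiring only $O(k^\beta)$ such intervals, with $\beta<1$, is the exceptional set of some obstacle. Two applications follow in §6.

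The closest earlier work belongs to potential theory. In a fixed space, Dal Maso [5] characterized the Mosco convergence of unilateral convex sets by capacities of level sets, and Vitali [6] studied higher orders. Similar conditions describe the stability of compact sets in the work of Havin, Bagby and Hedberg [7–9], where perforated sets serve as counterexamples; see [10, ch. 11]. The criterion of §3 is of this kind, and we use it as a tool. The order of §2 underlies the classical comparison of capacities [10, §5.5]. Hewett & Moiola [11] classified the sets of indices for which a given Lebesgue null set is polar, which are initial segments of that order. Our contribution is the classification for the non-monotone property (1.1), in theorems 4.1, 5.1 and 5.2.

## 2. Motivation

Throughout, $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain and $|\cdot|$ is a norm on $\mathbb R^d$. An *obstacle* is a measurable function $\alpha:\Omega\to(0,+\infty]$ with

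$$\alpha_0:=\operatorname*{ess\,inf}_\Omega\alpha>0 .$$

A function $w$ is *feasible* if $|w|\le\alpha$ a.e. in $\Omega$, and $K(X)$ denotes the feasible elements of a space $X$. We write $\mathcal D(\bar\Omega)$ for the restrictions to $\Omega$ of functions in $C_c^\infty(\mathbb R^N)$. Countable sets may be finite or empty.

### (a) Conforming discretization

**Example 2.1.** Let $\Omega$ be polyhedral, and let $X_n$ be the spaces of continuous piecewise affine functions on nested, shape-regular triangulations whose mesh sizes tend to zero. Given $v\in W^{1,p}(\Omega)$, let $u$ and $u_n$ be its best approximations from $K(W^{1,p}(\Omega))$ and $K(X_n)$. Then $u_n\to u$ for every $v$ if and only if $K(\mathcal D(\bar\Omega))$ is dense in $K(W^{1,p}(\Omega))$.

Indeed, multiplying a feasible function by $1-\delta$ creates a margin $\delta\alpha_0$. Interpolation and mollification therefore show that $\bigcup_nK(X_n)$ and $K(\mathcal D(\bar\Omega))$ have the same closure. By uniform convexity, $(u_n)$ converges to the best approximation of $v$ from this closure.

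### (b) An ordering of the Sobolev scale

For an index $\mathbf a=(s,p)$ with $s>0$ and $1<p<\infty$, let

$$H^{\mathbf a}=H^{s,p}=\{G_s*g:g\in L^p(\mathbb R^N)\},\qquad \|G_s*g\|=\|g\|_p,$$

where $G_s$ is the Bessel kernel. The space $H^{\mathbf a}(\Omega)$ of restrictions carries the quotient norm, and it coincides with $W^{s,p}(\Omega)$ for integer $s$. The *failure set* $\mathcal F(\alpha)$ consists of the indices for which

$$\overline{K(\mathcal D(\bar\Omega)^d)}^{\,H^{\mathbf a}(\Omega)^d}=K(H^{\mathbf a}(\Omega)^d) \tag{2.1}$$

is false. If $sp>N$ and $w\in(H^{\mathbf a})^d$ is feasible, the mollifications of $(1-\delta)w$ converge uniformly and are eventually feasible. Hence

$$\mathcal F(\alpha)\subset\Lambda:=\{(s,p):s>0,\ p>1,\ sp\le N\}.$$

We write $\lambda_{\mathbf a}=sp$ for the *product* of $\mathbf a=(s,p)$, put $p_{\mathbf a}=p$, and order $\Lambda$ totally by

$$\mathbf a\prec\mathbf b\quad:\Longleftrightarrow\quad \lambda_{\mathbf a}<\lambda_{\mathbf b},\ \text{ or }\ \lambda_{\mathbf a}=\lambda_{\mathbf b}\text{ and }p_{\mathbf a}>p_{\mathbf b}.$$

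An *order interval* is a set $[\mathbf a,\mathbf b]=\{\mathbf c\in\Lambda:\mathbf a\preceq\mathbf c\preceq\mathbf b\}$ with $\mathbf a\preceq\mathbf b$ in $\Lambda$. It may be a single point.

## 3. Density results for a fixed space

### (a) Capacities

Fix $\mathbf a=(s,p)\in\Lambda$ and let

$$\operatorname{cap}_{\mathbf a}(E)=\inf\{\|g\|_p^p: g\ge0,\ G_s*g\ge1\text{ on }E\}.$$

Sets of capacity zero are called *polar*, and quasi-everywhere (q.e.) means outside a polar set. We use the following standard facts.

**(P1)** The capacity is countably subadditive and outer regular, and it is inner regular on Borel sets [10, §2.3].

**(P2)** Each $w=G_s*g\in H^{\mathbf a}$ is defined q.e. and is quasi-continuous, i.e. its restriction to the complement of some open set of arbitrarily small capacity is continuous. Quasi-continuous representatives agree q.e., and q.e. point is a Lebesgue point [10, §§6.1, 6.2]. We always use such representatives, chosen to be Borel. One has

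$$\operatorname{cap}_{\mathbf a}(\{|w|\ge\delta\})\le\delta^{-p}\|w\|^p, \tag{3.1}$$

so norm convergence implies q.e. convergence of a subsequence.

**(P3)** If $\Psi\in C^\infty([0,\infty))$ vanishes at $0$ and is constant near infinity, then $\|\Psi(G_s*g)\|\le c\|g\|_p$ for all $g\ge0$ [10, Theorem 3.3.3]. Moreover, $\|uv\|\le c(\|u\|_\infty\|v\|+\|u\|\|v\|_\infty)$ [12].

**(P4)** A set $E$ is *thin* at $x$ if

$$\int_0^1\big(r^{sp-N}\operatorname{cap}_{\mathbf a}(E\cap B_r(x))\big)^{1/(p-1)}\,\frac{dr}r<\infty ,$$

where $B_r(x)$ is the open ball. If $w\in H^{\mathbf a}$, then for q.e. $x$ all the sets $\{|w-w(x)|\ge\delta\}$, $\delta>0$, are thin at $x$ [10, Theorem 6.4.5].

We denote the open $\varepsilon$-neighbourhood of a set $T$ by $T^\varepsilon$.

**Lemma 3.1.** *Let $w\in(H^{\mathbf a})^d$, let $C\subset\mathbb R^d$ be closed and let $E\subset\mathbb R^N$ be measurable.*

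(i) *If $w\in C$ a.e. on $E$, then $w\in C$ at q.e. point where $E$ has positive upper Lebesgue density.*

(ii) *If $w\in C$ q.e. on $E$ and $w\notin C$ on a compact set $T$, then $\operatorname{cap}_{\mathbf a}(E\cap T^\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* The conclusion of (i) holds at every Lebesgue point. For (ii), take an open set $G$ of small capacity that contains the exceptional subset of $E$ and on whose complement $w$ is continuous. The closed set $\{x\notin G:w(x)\in C\}$ misses $T$. Hence $E\cap T^\varepsilon\subset G$ for small $\varepsilon$. ∎

### (b) Measurable obstacles

For $x\in\bar\Omega$, put $\alpha_*(x)=\lim_{r\to0}\operatorname*{ess\,inf}_{\Omega\cap B_r(x)}\alpha$. This function is lower semicontinuous, and $\varphi\in C(\bar\Omega)^d$ is feasible if and only if $|\varphi|\le\alpha_*$ on $\bar\Omega$. Let $\Omega_t$ be the Borel set of points of $\mathbb R^N$ at which $\{\alpha<t\}$ has positive upper density. It differs from $\{\alpha<t\}$ by a null set, and

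$$\{\alpha_*<t\}\subset\overline{\Omega_t}\subset\{\alpha_*\le t\}. \tag{3.2}$$

A compact set $T$ is called an *$\mathbf a$-defect* if there are levels $0<t<\tau<\infty$ with

$$T\subset\overline{\Omega_t},\qquad \operatorname{cap}_{\mathbf a}(T)>0,\qquad \lim_{\varepsilon\to0}\operatorname{cap}_{\mathbf a}(\Omega_\tau\cap T^\varepsilon)=0 .$$

**Theorem 3.2.** *For an obstacle $\alpha$ and $\mathbf a\in\Lambda$, the following are equivalent.*

(i) *The density property (2.1) holds.*

(ii) *Every feasible $w\in(H^{\mathbf a})^d$ satisfies $|w|\le\alpha_*$ q.e. on $\bar\Omega$.*

(iii) *$\operatorname{cap}_{\mathbf a}(\overline{\Omega_t}\cap U)\le\operatorname{cap}_{\mathbf a}(\Omega_\tau\cap U)$ for all $0<t<\tau<\infty$ and all open $U\subset\mathbb R^N$.*

(iv) *There is no $\mathbf a$-defect.*

*In particular, $\mathcal F(\alpha)$ depends neither on $d$ nor on the norm $|\cdot|$.*

*Proof.* For $\kappa\in(0,1)$, fix a smooth $\Phi:[0,\infty)\to[0,1]$ with $\Phi=1$ on $[0,\kappa]$ and $\Phi=0$ on $[1,\infty)$. Note that (P3) applies to $1-\Phi$.

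(i)⇒(ii). Choose smooth feasible $\varphi_n\to w|_\Omega$ and extensions $v_n$ of $\varphi_n$ with $v_n\to w$ in $(H^{\mathbf a})^d$. Since $\Omega$ has positive lower density at each point of $\bar\Omega$, lemma 3.1(i) gives $|v_n|=|\varphi_n|\le\alpha_*$ q.e. on $\bar\Omega$. Now pass to a q.e. convergent subsequence.

(ii)⇒(i). The left-hand side of (2.1) is convex and closed, so weak approximation suffices.

We first reduce to bounded $w$ by Hedberg's truncation (cf. [10, §3.4]). Write $w_i=G_s*g_i$, $u_i^\pm=G_s*g_i^\pm$ and $u=\sum_i(u_i^++u_i^-)$. Take $\Psi$ as in (P3) with $\Psi(r)=r$ on $[0,1]$. Then

$$\Phi(u/n)\,u_i^\pm=n\,\Phi(u/n)\,\Psi(u_i^\pm/n).$$

The functions $1-\Phi(u/n)$ and $\Psi(u_i^\pm/n)$ are uniformly bounded and have norm $O(1/n)$. By (P3), the sequence $\Phi(u/n)w$ is bounded in $(H^{\mathbf a})^d$. Its members are feasible and essentially bounded. They converge to $w$ in $L^p$, and hence weakly in $(H^{\mathbf a})^d$.

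Let now $w$ be bounded. After multiplication by $1-\delta$, (ii) allows us to assume that $|w|\le\alpha_*-\delta\alpha_0$ q.e. on $\bar\Omega$. For mollifications $w_n$ of $w$, the sets

$$E_n=\{x\in\bar\Omega:|w_n(x)|\ge\alpha_*(x)\}$$

are compact, and $\operatorname{cap}_{\mathbf a}(E_n)\to0$ by (3.1). Choose $h_n\ge0$ with $G_s*h_n\ge2$ on $E_n$ and $\|h_n\|_p\to0$. By lower semicontinuity, $G_s*h_n>1$ near $E_n$. Replacing $h_n$ by a sufficiently fine mollification, we obtain a smooth function $v_n=G_s*h_n$ with $v_n\ge1$ on $E_n$. Then $\Phi(v_n)w_n$ is smooth and feasible. By (P3), this sequence is bounded in $(H^{\mathbf a})^d$ and converges to $w$ in $L^p$, hence weakly.

(ii)⇒(iii). Let $g\in L^p$ with $g\ge0$ and $u=G_s*g\ge1$ on $\Omega_\tau\cap U$. For $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$ and a vector $e$ with $|e|=1$, the function $\tau\zeta\Phi(u)e\in(H^{\mathbf a})^d$ is feasible. By (ii) and (3.2), $\tau\zeta\Phi(u)\le t$ q.e. on $\overline{\Omega_t}$. Thus $u>\kappa$ q.e. on $\overline{\Omega_t}\cap\{\zeta=1\}$. Countably many choices of $\zeta$ and $\kappa$ give $u\ge1$ q.e. on $\overline{\Omega_t}\cap U$, so this set has capacity at most $\|g\|_p^p$.

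(iii)⇒(iv). Take $U=T^\varepsilon$.

(iv)⇒(ii). Suppose that $w$ violates (ii). By (3.2) and (P1), there are rational $0<t<\tau$ and a non-polar compact set $T\subset\overline{\Omega_t}\cap\{|w|>\tau\}$. Lemma 3.1(i) gives $|w|\le\tau$ q.e. on $\Omega_\tau$, and $T$ is a defect by lemma 3.1(ii). ∎

## 4. Density results for varying exponents

Our first main result describes all failure sets along countably many lines in the index plane.

**Theorem 4.1 (Classification).** *Let $\Gamma$ be a countable union of lines in the $(s,p)$-plane, each parallel to a coordinate axis. For $\mathcal E\subset\Gamma$, the following are equivalent.*

(i) *$\mathcal E=\mathcal F(\alpha)\cap\Gamma$ for some obstacle $\alpha$.*

(ii) *$\mathcal E=\mathcal F(\alpha)\cap\Gamma$ for some lower semicontinuous $\alpha:\Omega\to\{1,2\}$.*

(iii) *$\mathcal E=\Gamma\cap\bigcup_n[\mathbf a_n,\mathbf b_n]$ for countably many order intervals in $\Lambda$.*

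**Corollary 4.2.**

(i) *Fix $s>0$. A set of exponents equals $\{p:(s,p)\in\mathcal F(\alpha)\}$ for some obstacle if and only if it is contained in $(1,N/s]$ and is the union of an open set and a countable set.*

(ii) *Fix an integer $m\ge2$. For every obstacle, density in $W^{m,p}$ is equivalent to density in $W^{1,mp}$ except for countably many $p\in(1,N/m]$. Every countable subset of $(1,N/m]$ occurs as the set of exceptions.*

*Proof.* An order interval meets the line of order $s$ in an ordinary interval. Conversely, the union of an open set and a countable set is a countable union of compact intervals. This proves (i).

If $\lambda$ is not the product of any $\mathbf a_n$ or $\mathbf b_n$, then $\bigcup_n[\mathbf a_n,\mathbf b_n]$ contains either all indices with product $\lambda$ or none. This gives the first assertion of (ii). For the second, take $\mathbf a_n=\mathbf b_n=(m,p_n)$. ∎

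### (a) Comparison of capacities

We need comparisons with explicit constants, and therefore pass to an equivalent capacity based on the Wolff potential [13]. For $\mathbf a=(s,p)\in\Lambda$ and a finite positive measure $\mu$, let

$$V_{\mathbf a}\mu(x)=\Big(\sum_{k\ge0}\big(2^{k(N-sp)}\mu(B_{2^{-k}}(x))\big)^{1/(p-1)}\Big)^{p-1}.$$

For a Borel set $E$, let $\gamma_{\mathbf a}(E)$ be the supremum of $\mu(E)$ over all $\mu$ with compact support in $E$ and $V_{\mathbf a}\mu\le1$ on $\operatorname{supp}\mu$. This set function is inner regular by definition. It is countably subadditive because admissible measures may be restricted to compact subsets.

For $\mathbf a\preceq\mathbf b$, write $\Delta=\lambda_{\mathbf b}-\lambda_{\mathbf a}$ and $\delta=p_{\mathbf b}-p_{\mathbf a}$, and set

$$L(\mathbf a,\mathbf b)=\begin{cases}1,&\delta\le0,\\ (1-2^{-\Delta/\delta})^{-\delta},&\delta>0.\end{cases} \tag{4.1}$$

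In the second case $\Delta>0$, so $L$ is finite.

A *$k$-cube* is a closed dyadic cube of side $2^{-k}$. For $D\subset\mathbb N=\{1,2,\dots\}$, the compact set

$$S(D)=\Big\{\sum_{k\in D}2^{-k}\xi_k:\xi_k\in\{0,1\}^N\Big\}$$

is covered by $n_k(D):=2^{N\#(D\cap[1,k])}$ $k$-cubes, which depend only on $D\cap[1,k]$. For a positive sequence $n=(n_k)$, put

$$\Theta_{\mathbf a}(n)=\Big(\sum_{k\ge0}\big(2^{k(N-sp)}/n_k\big)^{1/(p-1)}\Big)^{1-p}.$$

The next lemma collects versions of classical estimates [10, §§5.3, 5.5]. Since the constants matter, we prove it in appendix A.

**Lemma 4.3.** *Let $\mathbf a=(s,p)$ and $\mathbf b$ belong to $\Lambda$.*

(i) *$M^{-1}\operatorname{cap}_{\mathbf a}\le\gamma_{\mathbf a}\le M\operatorname{cap}_{\mathbf a}$ on Borel sets, for some $M=M(N,\mathbf a)$.*

(ii) *If $\mathbf a\preceq\mathbf b$, then $\gamma_{\mathbf a}\le L(\mathbf a,\mathbf b)\gamma_{\mathbf b}$.*

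(iii) *If a Borel set $E$ is covered by at most $n_k$ $k$-cubes for each $k\ge0$, then $\gamma_{\mathbf a}(E)\le c_N\Theta_{\mathbf a}(n)$, where $c_N$ depends only on $N$.*

(iv) *$\gamma_{\mathbf a}(S(D))\ge3^{-N}\Theta_{\mathbf a}(n(D))$.*

(v) *Let $\omega_k=k+2$ or $\omega_k=(k+2)\log_2^2(k+2)$, let $f(k)=k(N-sp)+(p-1)\log_2\omega_k$, and let $|\tilde f-f|\le2$. Define $D$ recursively by admitting $k$ if and only if $\log_2n_{k-1}(D)<\tilde f(k)$. Then $|\log_2n_k(D)-f(k)|$ is bounded in terms of $N$, a positive lower bound for $sp$ and an upper bound for $p$.*

Take $\tilde f=f$ in (v). For $\mathbf c\in\Lambda$, parts (iii) and (iv) show that $\gamma_{\mathbf c}(S(D))>0$ if and only if

$$\sum_k\big(2^{k(\lambda_{\mathbf a}-\lambda_{\mathbf c})}\,\omega_k^{1-p_{\mathbf a}}\big)^{1/(p_{\mathbf c}-1)}<\infty .$$

The choices $\omega_k=(k+2)\log_2^2(k+2)$ and $\omega_k=k+2$ therefore yield compact Lebesgue null sets $P_{\mathbf a}$ and $Q_{\mathbf a}$, respectively, with

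$$\gamma_{\mathbf c}(P_{\mathbf a})>0\iff\mathbf c\succeq\mathbf a,\qquad\gamma_{\mathbf c}(Q_{\mathbf a})>0\iff\mathbf c\succ\mathbf a. \tag{4.2}$$

Moreover, $2^{-j}S(D)=S(D+j)$ and $n_k(D+j)=n_{\max(k-j,0)}(D)$. Splitting the sum in $\Theta$ at $k=j$, we obtain for all $j\ge0$

$$\gamma_{\mathbf a}(2^{-j}Q_{\mathbf a})=0,\qquad\big(2^{j(N-\lambda_{\mathbf c})}\gamma_{\mathbf c}(2^{-j}Q_{\mathbf a})\big)^{1/(p_{\mathbf c}-1)}\ge\frac{c}{j+1}\quad\text{if }\mathbf c\succ\mathbf a, \tag{4.3}$$

where $c>0$ is independent of $j$.

### (b) Propagation of failure

The two capacitary conditions on a defect are monotone in opposite directions. By lemma 4.3(i),(ii) and theorem 3.2, if $T\subset\overline{\Omega_t}$ is compact, $t<\tau$ and $\mathbf a\preceq\mathbf b$, then

$$\gamma_{\mathbf a}(T)>0\ \text{ and }\ \lim_{\varepsilon\to0}\gamma_{\mathbf b}(\Omega_\tau\cap T^\varepsilon)=0\quad\Longrightarrow\quad[\mathbf a,\mathbf b]\subset\mathcal F(\alpha). \tag{4.4}$$

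Different indices may have unrelated defects. The following lemma produces common ones.

**Lemma 4.4.** *For every obstacle, $\mathcal F(\alpha)$ is covered by countably many sets $\mathcal G\subset\Lambda$ with the following property: if $\mathbf a\preceq\mathbf b$ belong to $\mathcal G$ and $L(\mathbf a,\mathbf b)\le2$, then $[\mathbf a,\mathbf b]\subset\mathcal F(\alpha)$.*

*Proof.* Let $t<\tau$ and $\kappa$ be positive rationals, let $M\in\mathbb N$, and let $U$ be a finite union of open balls with rational centres and radii. To these data we associate the set $\mathcal G$ of all $\mathbf a\in\Lambda$ such that

$$\gamma_{\mathbf a}\le M\operatorname{cap}_{\mathbf a},\qquad\gamma_{\mathbf a}(\overline{\Omega_t}\cap U)>2M\kappa,\qquad\operatorname{cap}_{\mathbf a}(\Omega_\tau\cap U)<\kappa .$$

Every $\mathbf a\in\mathcal F(\alpha)$ lies in such a set. Indeed, take an $\mathbf a$-defect $T$, whose levels may be assumed rational. Choose first $M$, then $\kappa<\gamma_{\mathbf a}(T)/(2M)$, and finally $U$ with $T\subset U\subset T^\varepsilon$ for a small $\varepsilon$.

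Let $\mathbf a\preceq\mathbf b=(s,p)$ be in $\mathcal G$ with $L(\mathbf a,\mathbf b)\le2$. Choose $g\ge0$ with $\|g\|_p^p<\kappa$ and $u=G_s*g\ge1$ on $\Omega_\tau\cap U$. Then

$$\gamma_{\mathbf a}(\{u\ge1\})\le2\gamma_{\mathbf b}(\{u\ge1\})\le2M\kappa<\gamma_{\mathbf a}(\overline{\Omega_t}\cap U).$$

Hence there is a compact set $T\subset\overline{\Omega_t}\cap U\cap\{u<1\}$ with $\gamma_{\mathbf a}(T)>0$. Since $u\in H^{\mathbf b}$ and $T^\varepsilon\subset U$ for small $\varepsilon$, lemma 3.1(ii) gives $\gamma_{\mathbf b}(\Omega_\tau\cap T^\varepsilon)\to0$. Now apply (4.4). ∎

### (c) Lower semicontinuous obstacles with prescribed failure set

A *ball set* is a bounded countable union $A$ of closed balls of positive radius such that $\bar A\setminus A$ is Lebesgue null. Let $\mathcal F[A]$ be the set of $\mathbf a\in\Lambda$ for which some $w\in H^{\mathbf a}$ satisfies $|w|\le1$ a.e. on $A$, but not q.e. on $\bar A$. This set is unchanged by translations and dilations of $A$. By lemma 3.1(i), such a function always satisfies $|w|\le1$ q.e. on $A$ itself.

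**Lemma 4.5.** *Let $A$ be a ball set.*

(i) *An index $\mathbf a\in\Lambda$ belongs to $\mathcal F[A]$ if and only if some compact $T\subset\bar A$ satisfies $\gamma_{\mathbf a}(T)>0$ and $\gamma_{\mathbf a}(A\cap T^\varepsilon)\to0$. If $\bar A\subset\Omega$, then $\mathcal F(2-\chi_{\bar A})=\mathcal F[A]$.*

(ii) *If $\mathbf a\preceq\mathbf b$ and $A$ is covered by compact sets $F_n$ with $L(\mathbf a,\mathbf b)\sum_n\gamma_{\mathbf b}(F_n)<\gamma_{\mathbf a}(\bar A)$, then $[\mathbf a,\mathbf b]\subset\mathcal F[A]$.*

(iii) *For countably many ball sets $A_n$, there is a ball set $A'$ with $\overline{A'}\subset\Omega$ and $\mathcal F[A']=\bigcup_n\mathcal F[A_n]$.*

*Proof.* (i) The first assertion does not involve $\Omega$, so we may assume $\bar A\subset\Omega$. Let $\alpha=2-\chi_{\bar A}$, for which $\alpha_*=2-\chi_{\bar A}$ on $\bar\Omega$. Every feasible $w$ satisfies $|w|\le2$ q.e. on $\bar\Omega$, so theorem 3.2(ii) shows that $\mathcal F(\alpha)\subset\mathcal F[A]$.

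If $\mathbf a\in\mathcal F[A]$ and $w$ is a corresponding function, any non-polar compact set $T\subset\bar A\cap\{|w|>1\}$ has the stated properties, by lemma 3.1(ii).

Finally, any set $T$ with these properties is a defect for $\alpha$ with levels $3/2$ and $2$. Indeed, $\overline{\Omega_{3/2}}=\bar A$, and lemma 3.1(i), applied to the potentials in the definition of capacity, gives $\operatorname{cap}_{\mathbf a}(\Omega_2\cap T^\varepsilon)\le\operatorname{cap}_{\mathbf a}(A\cap T^\varepsilon)$.

(ii) There is a compact set $T\subset\bar A\setminus\bigcup_nF_n$ with $\gamma_{\mathbf a}(T)>0$. Each $F_n$ misses $T^\varepsilon$ for small $\varepsilon$, so convergence of the series implies $\gamma_{\mathbf b}(A\cap T^\varepsilon)\to0$. Use (i) and lemma 4.3(ii).

(iii) Place scaled copies of the $\bar A_n$ in the interiors of disjoint closed balls in $\Omega$, which shrink to a point $x_0\in\Omega$ if there are infinitely many. Let $A'$ be the union of the copies of the $A_n$. The point $x_0$ is polar for every index in $\Lambda$, by lemma 4.3(iii). Hence the definition gives $\mathcal F[A']\subset\bigcup_n\mathcal F[A_n]$. The local criterion in (i) gives the reverse inclusion. ∎

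The next construction gives a set that is small at a prescribed index, but enforces a bound on a given compact set at every larger index.

**Lemma 4.6 (Screening).** *Let $S$ be a non-empty compact set, $\mathbf b\in\Lambda$ and $\varepsilon>0$. There are finite unions $F_k$ of closed balls such that $A=\bigcup_kF_k$ has the following properties.*

(i) *$\bar A=A\cup S\subset S^\varepsilon$ and $\sum_k\gamma_{\mathbf b}(F_k)<\varepsilon$.*

(ii) *If $\mathbf c\in\Lambda$, $\mathbf c\succ\mathbf b$, $w\in H^{\mathbf c}$ and $|w|\le1$ a.e. on $A$, then $|w|\le1$ $\mathbf c$-q.e. on $S$.*

*Proof.* Let $r_k=(2+\sqrt N)2^{-k}$, and consider only those $k\ge1$ with $r_k<\varepsilon$. Let $Y_k\subset S$ be a finite $2^{-k}$-net of $S$. By (4.3), the compact set $Y_k+2^{-k}Q_{\mathbf b}\subset S^{r_k}$ is $\mathbf b$-polar. By outer regularity, it is contained in a finite union $F_k\subset S^{r_k}$ of closed balls with $\gamma_{\mathbf b}(F_k)<2^{-k}\varepsilon$. This gives (i).

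For each $x\in S$, the set $A\cap B_{r_k}(x)$ contains a translate of $2^{-k}Q_{\mathbf b}$. By (4.3) and the divergence of the harmonic series, $A$ is not $\mathbf c$-thin at $x$. Since $|w|\le1$ q.e. on $A$, (ii) follows from (P4). ∎

*Proof of theorem 4.1.* Clearly (ii) implies (i).

Assume (i). On a line $p=\text{const}$ we have $L=1$, and on a line $s=\text{const}$ we have $L=(1-2^{-s})^{-(p_{\mathbf b}-p_{\mathbf a})}$. Thus $\Gamma\cap\Lambda$ is a countable union of segments on each of which $L\le2$. The intersection of such a segment with a set $\mathcal G$ from lemma 4.4 is covered by countably many order intervals with endpoints in that intersection. These intervals lie in $\mathcal F(\alpha)$, which proves (iii).

To deduce (ii) from (iii), it suffices by lemma 4.5(i),(iii) to find a ball set with $\mathcal F[A]=[\mathbf a,\mathbf b]$ for given $\mathbf a\preceq\mathbf b$. Apply lemma 4.6 to $S=P_{\mathbf a}$ and $\mathbf b$, with $\varepsilon=\gamma_{\mathbf a}(P_{\mathbf a})/L(\mathbf a,\mathbf b)$. Lemma 4.5(ii) yields $[\mathbf a,\mathbf b]\subset\mathcal F[A]$. If $\mathbf c\prec\mathbf a$, then $\bar A\setminus A\subset P_{\mathbf a}$ is $\mathbf c$-polar by (4.2), so $\mathbf c\notin\mathcal F[A]$. If $\mathbf c\succ\mathbf b$, the same conclusion follows from lemma 4.6(ii). ∎

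## 5. Density results for all real orders

Theorem 4.1 might suggest that the product $sp$ decides density on the whole scale, apart from countably many values. This is false, although the exceptions remain very sparse. For $Z\subset\mathbb R$, let $\mathcal N_k(Z)$ be the least number of closed intervals of length $2^{-k}$ that cover $Z$.

### (a) The size of the exceptional set

**Theorem 5.1 (Necessary condition).** *For every obstacle there are an open set $O\subset(0,N)$ and a set $Z\subset(0,N]$ such that, for all $s>0$ and $1<p<\infty$ with $sp\notin Z$,*

$$(s,p)\in\mathcal F(\alpha)\iff sp\in O .$$

*The set $Z$ is a countable union of sets $Z'$ with $\mathcal N_k(Z')\le k+1$ for all $k\ge0$. In particular, it has Hausdorff dimension zero.*

*Proof.* Let $O$ be the interior of the set of $\lambda>0$ such that all indices with product $\lambda$ belong to $\mathcal F(\alpha)$. The equivalence holds with $Z=\{\lambda_{\mathbf a}:\mathbf a\in\mathcal F(\alpha)\}\setminus O$.

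The countably many left endpoints of components of $O$ may be treated as singletons. For every other $\lambda\in Z$, choose $\mathbf a(\lambda)=(\lambda/p_\lambda,p_\lambda)\in\mathcal F(\alpha)$. Sort these $\lambda$ into countably many classes $Z'$, according to the integer part of $p_\lambda$ and a set $\mathcal G$ from lemma 4.4 containing $\mathbf a(\lambda)$.

Let $\lambda<\lambda'$ belong to one class. Then $L(\mathbf a(\lambda),\mathbf a(\lambda'))>2$, since otherwise $(\lambda,\lambda')\subset O$ and $\lambda$ would be a left endpoint. Put $\Delta=\lambda'-\lambda$ and $\delta=p_{\lambda'}-p_\lambda$. By (4.1), we have $0<\delta<1$ and

$$1-2^{-\Delta}\le1-2^{-\Delta/\delta}<2^{-1/\delta}<\tfrac12 .$$

Hence $\Delta<1$, so $\Delta/2\le1-2^{-\Delta}$ by concavity, and $\Delta<2^{1-1/\delta}$. Dividing the unit range of $p_\lambda$ into $k+1$ equal parts thus divides $Z'$ into $k+1$ sets of diameter at most $2^{-k}$. ∎

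### (b) Obstacles with prescribed exceptional set

**Theorem 5.2 (Sufficient condition).** *Let $Z\subset(0,N)$ be compact with $\mathcal N_k(Z)=O(k^\beta)$ for some $\beta\in(0,1)$. Then there is a lower semicontinuous obstacle $\alpha:\Omega\to\{1,2\}$ such that*

$$\{sp:(s,p)\in\mathcal F(\alpha)\}=Z,$$

*while (2.1) holds for all $s>0$ and $p>3$. Thus $Z$ is exactly the set of products that do not decide density.*

*Proof.* If $Z$ is finite, use the construction of §4c for the single points $(\lambda/2,2)$, $\lambda\in Z$. We therefore assume that $Z$ is infinite. Below, $c$ denotes positive constants independent of $j$, $k$ and $\lambda$.

*Step 1: Choice of the exponents.* Let $J_j=(l_j,r_j)$, $j\in\mathbb N$, be the bounded components of $\mathbb R\setminus Z$, ordered by non-increasing length. We call them gaps. If $|J_j|>2^{-k}$, then $l_1,\dots,l_j$ are more than $2^{-k}$ apart, so $j\le c(k+1)^\beta$. Consequently, there is $b>0$ such that

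$$\sum_{i\ge j}|J_i|\le c/k_j,\qquad k_j:=\lceil2^{\,bj^{1/\beta}}\rceil .$$

We call the components of $[\min Z,\max Z]\setminus(J_1\cup\dots\cup J_j)$ the *$j$-blocks*. Let $I_j^-$ and $I_j^+$ be the $j$-blocks containing $l_j$ and $r_j$. As $Z$ is Lebesgue null, the lengths of the $j$-blocks tend to zero, and

$$|I_j^-\cup J_j\cup I_j^+|\le c/k_j. \tag{5.1}$$

Fix $1<\sigma<1/\beta$ and put $\delta_j=j^{-\sigma}/\sum_ii^{-\sigma}$. For $\lambda\in Z$, define

$$p_\lambda=2+\sum_{j:\,r_j\le\lambda}\delta_j\in[2,3],\qquad\mathbf a(\lambda)=(\lambda/p_\lambda,\,p_\lambda).$$

*Step 2: A family of Cantor sets.* We apply lemma 4.3(v) to $\mathbf a(\lambda)$ with $\omega_k=(k+2)\log_2^2(k+2)$. Here $\tilde f(k)$ is obtained from

$$f(k)=k(N-\lambda)+(p_\lambda-1)\log_2\omega_k$$

by rounding $\lambda$ down to a multiple of $2^{-\lceil\log_2(k+2)\rceil}$ and $p_\lambda$ down to a multiple of $2^{-\lceil\log_2\log_2\omega_k\rceil}$. Then $|\tilde f-f|\le2$. Let $D_\lambda$ be the resulting set and $S_\lambda=S(D_\lambda)$. Since $\sum_k1/\omega_k<\infty$, lemma 4.3(iv) provides $c_0>0$ with

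$$\gamma_{\mathbf a(\lambda)}(S_\lambda)\ge c_0\quad\text{for all }\lambda\in Z. \tag{5.2}$$

The rounded pair at step $k$ determines all earlier rounded pairs, and hence determines $D_\lambda\cap[1,k]$. By the hypothesis on $Z$, this pair takes at most $c\log^2(k+2)$ values. For an interval $I$ meeting $Z$, the compact set $S_I=\overline{\bigcup_{\lambda\in Z\cap I}S_\lambda}$ is therefore covered by at most

$$c\,\log^6(k+2)\sup_{\lambda\in Z\cap I}2^{k(N-\lambda)}(k+2)^{p_\lambda-1} \tag{5.3}$$

$k$-cubes. In particular, $S_I$ is Lebesgue null.

Let $U_j$ be the closed $2^{-k_j}$-neighbourhood of $S_{I_j^-}$, and let $\lambda\in Z\cap I_j^+$. Every $\lambda'\in Z\cap I_j^-$ satisfies $p_{\lambda'}\le p_\lambda-\delta_j$ and, by (5.1), $\lambda-\lambda'\le c/k_j$. For $k\le k_j$, (5.3) thus shows that $U_j$ is covered by at most

$$c\,2^{k(N-\lambda)}\,k_j^{\,p_\lambda-1-\delta_j}\log^6k_j$$

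$k$-cubes. Keeping only the terms $k\le k_j$ in lemma 4.3(iii), we find

$$\gamma_{\mathbf a(\lambda)}(U_j)\le\varepsilon_j:=c\,k_j^{-\delta_j}\log^6k_j\qquad\text{for all }\lambda\in Z\cap I_j^+. \tag{5.4}$$

Since $\log k_j$ is of order $j^{1/\beta}$ and $1/\beta>\sigma$, the series $\sum_j\varepsilon_j$ converges.

*Step 3: The ball sets.* Choose $j_0$ with $\sum_{j>j_0}\varepsilon_j<c_0/2$. By lemma 4.5(i),(iii), it suffices to construct, for each $j_0$-block $I$, a ball set $A$ with

$$\{\mathbf a(\lambda):\lambda\in Z\cap I\}\subset\mathcal F[A]\subset\{(s,p):sp\in Z\cap I,\ p\le3\}. \tag{5.5}$$

Lemma 4.6 supplies the following sets:

- $A_0$, for the compact set $S_I$, the index $\mathbf b_0=(\tfrac12\max I,2)$ and $\varepsilon=c_0/2$;
- $A_j$, for each gap $J_j\subset I$, for the compact set $S_{I_j^-}$, the index $\mathbf b_j=(l_j/2,2)$ and $\varepsilon=\min(\varepsilon_j,2^{-k_j})$.

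All gaps in $I$ have index $j>j_0$, and $A_j\subset U_j$. Let $A$ be the union of $A_0$ and these $A_j$. Since $k_j\to\infty$, we have $\bar A=A\cup S_I$, so $A$ is a ball set.

*Step 4: The first inclusion in (5.5).* Let $\lambda\in Z\cap I$ and $\mathbf a=\mathbf a(\lambda)$.

If $j=0$ or $l_j\ge\lambda$, then $\mathbf a\preceq\mathbf b_j$ and $L(\mathbf a,\mathbf b_j)=1$, because $p_\lambda\ge2$. The compact sets composing $A_j$ thus have total $\gamma_{\mathbf a}$-capacity less than $c_0/2$ for $j=0$, and less than $\varepsilon_j$ otherwise.

If $l_j<\lambda$, let $i\le j$ be the least index of a gap contained in $[l_j,\lambda]$. Then $J_i\subset I$, $\lambda\in I_i^+$ and $I_j^-\subset I_i^-$. It follows that $A_j\subset U_j\subset U_i$, and (5.4) applies to $U_i$.

Each gap in $I$ contributes at most once to the resulting cover of $A$ by compact sets. The sum of their $\gamma_{\mathbf a}$-capacities is therefore less than $c_0$. By (5.2) and lemma 4.5(ii), $\mathbf a\in\mathcal F[A]$.

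*Step 5: The second inclusion in (5.5).* Let $\mathbf c=(s,p)\in\Lambda$ with $\lambda:=sp\notin Z\cap I$ or $p>3$. Let $w\in H^{\mathbf c}$ satisfy $|w|\le1$ a.e. on $A$. We must show that $|w|\le1$ q.e. on $S_I$.

If $\lambda>\max I$, this follows from lemma 4.6(ii) for $A_0$. Otherwise, the same lemma gives the bound q.e. on $S_{I_j^-}$ for every gap $J_j\subset I$ with $l_j<\lambda$. It remains to prove that the rest $R$ of $S_I$ is $\mathbf c$-polar.

Put $\lambda^+=\min\{z\in Z\cap I:z\ge\lambda\}$. For $m\ge j_0$, let $z_m$ be the left endpoint of the $m$-block containing $\lambda^+$. Then $z_{j_0}=\min I$ and $z_m\to\lambda^+$. Whenever $z_m>z_{m-1}$, we have $J_m\subset I$, $z_m=r_m$, $I_m^-=[z_{m-1},l_m]$ and $l_m<\lambda$. By induction, $R\subset S_{[z_m,\max I]}$ for all $m\ge j_0$.

For each $k$, choose $m$ with $k(\lambda^+-z_m)\le1$. By (5.3), $R$ is covered by at most $c\,2^{k(N-\lambda^+)}(k+2)^2\log^6(k+2)$ $k$-cubes. Since $\lambda^+>\lambda$ or $p>3$,

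$$\sum_k\Big(\frac{2^{k(\lambda^+-\lambda)}}{(k+2)^2\log^6(k+2)}\Big)^{1/(p-1)}=\infty .$$

Lemma 4.3(iii) gives $\gamma_{\mathbf c}(R)=0$. ∎

**Remark 5.3 (Sharpness).** For $0<\beta<1$, consider the Cantor set

$$Z=\Big\{\tfrac14+\sum_{n\ge1}\xi_n2^{-2^{n/\beta}}:\xi_n\in\{0,1\}\Big\}.$$

This set and all its non-empty relatively open subsets have $\mathcal N_k$ of exact order $k^\beta$. By Baire's theorem, $Z$ is not covered by countably many sets with $\mathcal N_k=O(k^{\beta'})$ if $\beta'<\beta$. Hence the bound $k+1$ in theorem 5.1 cannot be replaced by $O(k^{\beta'})$ for any $\beta'<1$.

Furthermore, the failure set given by theorem 5.2 for this $Z$ is not a countable union of order intervals. Each of its order intervals has a single product, because density holds for $p>3$, whereas $Z$ is uncountable. Thus $\Gamma$ cannot be replaced by the whole plane in theorem 4.1.

## 6. Further applications

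### (a) Galerkin methods

By example 2.1 and corollary 4.2(i), if the Galerkin scheme is inconsistent for uncountably many exponents, then it is inconsistent on an interval of exponents. The datum $v$ may depend on $p$ here. For $N\ge2$, there is a lower semicontinuous two-valued obstacle for which the scheme converges for all data precisely when $p\ne2$. For another such obstacle, it does so precisely when $p=2$ or $p>N$. In particular, lower semicontinuity, which suffices for density in $L^p$ [1, Theorem 4.4], does not suffice in $H^1$.

### (b) Rational approximation in the mean

For a compact set $E\subset\mathbb C$, let $R^q(E)$ be the closure in $L^q(E)$ of the rational functions with poles off $E$. Let $L^q_a(E)$ consist of the functions in $L^q(E)$ that are holomorphic in the interior $E^\circ$. For $2\le q<\infty$ and $p=q/(q-1)$, the theorem of Havin and Bagby [7,8] (see also [10, ch. 11]) states that $R^q(E)=L^q_a(E)$ if and only if

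$$w\in W^{1,p}(\mathbb R^2),\quad w=0\text{ a.e. off }E\quad\Longrightarrow\quad w=0\text{ q.e. on }\partial E. \tag{6.1}$$

**Corollary 6.1.** *A subset of $[2,\infty)$ equals $\{q\ge2:R^q(E)\ne L^q_a(E)\}$ for some compact $E\subset\mathbb C$ if and only if it is the union of an open set and a countable set.*

*Proof.* Let $\Omega\supset E$ be an open disc, $d=1$ and $\alpha=1+\chi_E$, so that $\alpha_*=1+\chi_{E^\circ}$. We claim that (6.1) is equivalent to theorem 3.2(ii) for the index $(1,p)$. To deduce (6.1), apply that condition to $\eta+\min(|w|,1)$, where $\eta\in C_c^\infty(\mathbb R^2)$ equals $1$ on $\bar\Omega$. Conversely, for feasible $w$, apply (6.1) to $\zeta(|w|-1)^+$, where $\zeta\in C_c^\infty(\Omega)$ equals $1$ on $E$, and use lemma 3.1(i) away from $\partial E$. Necessity now follows from corollary 4.2(i).

For sufficiency, §4c provides a ball set $A$ such that $\{p:(1,p)\in\mathcal F[A]\}$ is the prescribed set of conjugate exponents. Take an open disc $B\supset\bar A$ and $E=\bar B\setminus A^\circ$. Then $\alpha=2-\chi_{\bar A}$ a.e. in $B$, so the defects in $\bar A$ from lemma 4.5(i) are defects for $\alpha$. On the other hand, lemma 3.1(i) gives $|w|\le\alpha_*$ q.e. on $\bar\Omega\setminus\bar A$ for every feasible $w$. Hence $\mathcal F(\alpha)=\mathcal F[A]$. ∎

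## 7. Conclusion

For measurable obstacles bounded away from zero and $1<p<\infty$, we have determined all patterns of failure of the density property among the spaces $W^{m,p}$. They are the countable unions of order intervals in the region $mp\le N$, and two-valued lower semicontinuous obstacles produce all of them. For real orders, the product $sp$ decides density outside a set whose size is at most logarithmic in the sense of theorem 5.1.

Theorems 5.1 and 5.2 identify the optimal power of the logarithm, but they do not characterize the exceptional sets in the borderline range between $k^\beta$, $\beta<1$, and $k$. The endpoint $p=1$ and obstacles that are not bounded away from zero have not been treated.

## Appendix A. Properties of the auxiliary capacity

*Proof of lemma 4.3.* (i) By inner regularity, it suffices to consider a non-empty compact set $E$. Let $e$ be the infimum of the energy $\int(V_{\mathbf a}\mu)^{1/(p-1)}d\mu$ over probability measures on $E$. The dual description of capacity and Wolff's inequality [10, Theorems 2.5.1 and 4.5.2] state that $\operatorname{cap}_{\mathbf a}(E)$ is comparable to $e^{1-p}$, with constants depending on $N$ and $\mathbf a$.

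Normalizing an admissible measure of mass $m>0$ gives $e\le m^{-1/(p-1)}$, so $\gamma_{\mathbf a}(E)\le e^{1-p}$. Conversely, let a probability measure $\mu$ on $E$ have energy $e'<\infty$. The set $\{V_{\mathbf a}\mu\le(2e')^{p-1}\}$ is closed by lower semicontinuity and has mass at least $1/2$. Restricting $\mu$ to this set and dividing by $(2e')^{p-1}$ gives $\gamma_{\mathbf a}(E)\ge2^{-p}(e')^{1-p}$. Let $e'\to e$.

(ii) Put $x_k=2^{k(N-\lambda_{\mathbf a})}\mu(B_{2^{-k}}(x))$. Then

$$V_{\mathbf a}\mu(x)=\|(x_k)\|_{\ell^{1/(p_{\mathbf a}-1)}},\qquad V_{\mathbf b}\mu(x)=\|(2^{-k\Delta}x_k)\|_{\ell^{1/(p_{\mathbf b}-1)}}.$$

For $\delta\le0$, the monotonicity of the $\ell^r$ quasi-norms gives $V_{\mathbf b}\mu\le V_{\mathbf a}\mu$. For $\delta>0$, Hölder's inequality gives

$$V_{\mathbf b}\mu\le\|(2^{-k\Delta})\|_{\ell^{1/\delta}}V_{\mathbf a}\mu=L(\mathbf a,\mathbf b)V_{\mathbf a}\mu .$$

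In both cases, $\mu/L(\mathbf a,\mathbf b)$ is admissible for $\mathbf b$ whenever $\mu$ is admissible for $\mathbf a$.

(iii) Let $\mu$ be admissible with mass $m$. For each $k$, partition $E$ into at most $c_Nn_k$ Borel sets $E_i$ of diameter less than $2^{-k}$. By convexity,

$$\int\mu(B_{2^{-k}}(x))^{1/(p-1)}d\mu(x)\ge\sum_i\mu(E_i)^{p/(p-1)}\ge m^{p/(p-1)}(c_Nn_k)^{-1/(p-1)}.$$

Multiply by $2^{k(N-sp)/(p-1)}$ and sum over $k$. The left-hand side is then at most $m$, whence $m\le c_N\Theta_{\mathbf a}(n)$.

(iv) Let $\mu$ be the law of $\sum_{k\in D}2^{-k}\xi_k$ for independent, uniformly distributed $\xi_k$. For each $k$, it is a sum of $n_k(D)$ measures of mass $1/n_k(D)$ carried by distinct $k$-cubes. An open ball of radius $2^{-k}$ meets at most $3^N$ of these cubes. Thus $V_{\mathbf a}\mu\le3^N/\Theta_{\mathbf a}(n(D))$ everywhere.

(v) There is $k_0$, depending only on the stated quantities, such that $0\le f(k)-f(k-1)\le N$ for $k>k_0$. Put $e_k=\log_2n_k(D)-f(k)$ and let $k>k_0$. If $k\in D$, then $e_{k-1}\le e_k\le N+2$. If $k\notin D$, then $-2\le e_k\le e_{k-1}$. Hence $|e_k|\le\max(|e_{k_0}|,N+2)$. The terms with $k\le k_0$ are bounded in terms of the same quantities. ∎
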